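# Tight Sum-of-Squares Bounds for Sherrington–Kirkpatrick Near the Spectral Edge

Claude

*Autonomous unpublished manuscript*

**Abstract.** For a GOE matrix $W$, the top eigenvalue certifies $x^\top Wx\le(2+o(1))n$ for all $x\in\{\pm1\}^n$. Diakonikolas, Karmalkar, Pang and Potechin sketched how to transfer their Sum-of-Squares (SoS) lower bound for Non-Gaussian Component Analysis to this problem, using only the top $n^{1/2+\gamma}$ eigenvectors.

We determine how far any such lower bound can go. For $n^{-1/3}\le\varepsilon\le1/4$, the SoS degree needed to refute $x^\top Wx\ge(2-\varepsilon)n$ is $\varepsilon^3n$, up to polylogarithmic factors. At constant degree, $1/3$ is the exact limiting exponent: the value $2-n^{-1/3-\gamma}$ can be refuted, and $2-n^{-1/3+\gamma}$ cannot.

The upper bound is a layered certificate that treats all scales of the spectrum together. The lower bound uses no graph matrices. It approximates an arbitrary positive semidefinite function of the input by simple ones, on which pseudo-calibration is nearly nonnegative.

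## 1 Introduction

The Sherrington–Kirkpatrick (SK) problem asks for the maximum of $x^\top Wx$ over $\{\pm1\}^n$. Here $W$ is a GOE matrix, with variance $1/n$ off the diagonal and $2/n$ on it. The maximum is about $1.53n$, while the spectral bound is about $2n$. We study the cost of certifying a given improvement on the spectral bound.

**Problem 1.1 (SK($\varepsilon$), Refutation Version).** Given $W$, refute the system
$$x_u^2=1\quad(u\in[n]),\qquad x^\top Wx\ge(2-\varepsilon)n .$$

**Connection with NGCA.** The top $d$ eigenvalues of $W$ lie within $O((d/n)^{2/3})$ of $2$. Their eigenspace is distributed as the column span of an $n\times d$ Gaussian matrix with rows $a_u$. A Boolean vector in this span corresponds to a direction $v$ with $\langle a_u,v\rangle=\pm1$ for all $u$. This is Non-Gaussian Component Analysis (NGCA) with $n$ samples in dimension $d$, for a hidden distribution matching three Gaussian moments. The reduction is due to Mohanty, Raghavendra and Xu [MRX20].

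**Prior Evidence of Hardness.** For constant $\varepsilon$, SoS lower bounds were proved at degree 2 [MS16], at degree 4 [KB21, MRX20], and at degree $n^c$ for a small $c>0$ [GJJPR20]. Low-degree calculations suggest nearly linear degree [BKW20].

The bound of [GJJPR20] needs $d\ge n^{2/3+\gamma}$, so it reaches $\varepsilon=n^{-2/9+O(\gamma)}$. Diakonikolas, Karmalkar, Pang and Potechin [DKPP24] prove an NGCA lower bound that applies for $d\ge n^{1/2+\gamma}$, at degree $o(\sqrt{\log n/\log\log n})$. Their Appendix D sketches a transfer to SK. A lossless transfer would reach $\varepsilon=n^{-1/3+O(\gamma)}$.

It is not clear from NGCA that $1/3$ is the limit. A vector with $x^\top Wx\ge(2-\varepsilon)n$ need not lie in the top eigenspace. Its projection there can have a heavy tail that matches the fourth Gaussian moment, which defeats the usual NGCA certificate.

Searching a net of the top eigenspace refutes SK($\varepsilon$), for small $\varepsilon$, in time $\exp(O(\varepsilon^{3/2}n))$. We know of no better bound in the literature. For degree 2, non-rigorous arguments point to the smaller gap $n^{-2/5}$ [Has00].

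**Informal Main Result.** Let $\deg_\varepsilon(W)$ be the least degree at which SoS refutes SK($\varepsilon$).

**Theorem 1.2 (Main Theorem).** *There is a constant $C$ such that for $n^{-1/3}\le\varepsilon\le1/4$, with high probability,*
$$\frac{\varepsilon^3n}{\log^Cn}\le\deg_\varepsilon(W)\le\varepsilon^3n\log^Cn .$$
*Moreover, for every small fixed $\gamma>0$, degree $O(1/\gamma)$ refutes SK($n^{-1/3-\gamma}$) with high probability.*

In particular, SK($\varepsilon$) can be refuted in time $\exp(\widetilde O(\varepsilon^3n))$.

**Remark 1.3.** In NGCA terms, Theorem 2.2 below shows that degree $d^2/(n\,\mathrm{polylog}\,n)$ cannot refute two parallel pancakes of mean squared width $O(d/n)$. The variables of this program are the labels of the samples.

**Remark 1.4.** The upper bound uses $x^\top Wx\ge(2-\varepsilon)n$ as an axiom. We do not claim it for the weaker relaxation that only maximizes $\widetilde E[x^\top Wx]$. The lower bound holds for both formulations.

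### 1.1 Technical Overview

**Smoothing a certificate.** Suppose SoS certificates exist, with Gram matrices $Z(X)\succeq0$ depending arbitrarily on the Gaussian matrix $X$. We show that pseudo-calibration [BHKKMP16] is nearly nonnegative on them, which gives a contradiction. The plan of replacing $Z$ by a low-degree square comes from [LRS15, HKPRSS17]. See [KL26] for recent exponential SDP lower bounds for CSPs.

We need exponentially small error, and we can afford almost no noise in the hidden direction. So we average out most columns of $X$, which only shrinks the space in which the vector is planted. This lowers a Schatten-norm potential, and the decrease pays for the columns we keep. Rotation invariance controls the degree.

**A layered certificate.** We write $x=Xv$ for a wide Gaussian matrix $X$. On the hypercube, a certain centered random matrix $A(v)$ equals $-2\bar v\bar v^\top$, where $\bar v$ is the leading block of $v$. We multiply independent copies of $A$ along many paths, and bound the product by a spectral norm.

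Long products appear in the certificates of [DHPT25], and the gain from symmetrization follows [BGL17, RRS17, WEM19]. The new difficulty is that the two copies of $v$ in $A(v)$ can come from different spectral scales. We assign them to rows and columns according to a running balance along each path.

### 1.2 Organization of the Paper

Section 2 states the two bounds formally. Section 3 proves the smoothing statement, and Section 4 derives the lower bound. Section 5 proves the upper bound. Section 6 combines them.

## 2 Technical Preliminaries and Formal Statement of Main Result

### 2.1 Notation

Throughout, $n$ is large, $\Lambda=\lceil\ln n\rceil$, and $C,c$ are positive absolute constants. We write $\|\cdot\|_q$ for the Schatten norm and $\|\cdot\|$ for the operator or Euclidean norm. The norms $\|\cdot\|_{L^p}$ use Gaussian measure, with the trace norm for matrix values.

The orthonormal Hermite polynomials are $h_\alpha$, and $f^{=j}$ is the part of $f$ of Hermite degree $j$. The Wick product ${:}g_1\cdots g_k{:}$ of centered jointly Gaussian variables is $(g_1\cdots g_k)^{=k}$. For polynomials in $x$, $f\preceq g$ means that $g-f$ is a sum of squares modulo $x_u^2=1$.

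### 2.2 Sum-of-Squares Solutions and Main Results

**Definition 2.1.** A degree-$D$ pseudo-expectation is a linear functional $\widetilde E$ on polynomials of degree at most $D$ modulo $x_u^2=1$, with $\widetilde E1=1$ and $\widetilde Ef^2\ge0$. It *satisfies* $g\ge0$ if $\widetilde E[gf^2]\ge0$ whenever $\deg g+2\deg f\le D$. Degree-$D$ SoS *refutes* $g\ge0$ if no such $\widetilde E$ exists.

**Theorem 2.2 (Lower Bound).** *Let $d\le n/100$ and $1\le D\le d^2/(n\Lambda^{16})$. Let $X$ be an $n\times d$ standard Gaussian matrix, and let $P^\perp$ project onto the orthogonal complement of its column span. With high probability, some degree-$(2D+2)$ pseudo-expectation satisfies $\|P^\perp x\|^2\le Cd$.*

**Theorem 2.3 (Upper Bound).** *Let $t,\chi,r$ be positive integers with*
$$t\le\Lambda,\qquad(n^{1/t}\Lambda)^C\le\chi\le n^{1/20},\qquad r\le n/\chi^4 .$$
*With high probability, degree $O(rt)$ refutes SK($\varepsilon$) for $\varepsilon=(r/n)^{1/3}\chi^{-3}$.*

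### 2.3 Standard Tools

**Fact 2.4 (Random matrices).** Let $\mu_1\ge\dots\ge\mu_n$ be the eigenvalues of $W$. By rigidity [EYY12], with high probability $\|W\|\le2+n^{-1/2}$ and $2-\mu_j=\Theta((j/n)^{2/3})$ for all $j\ge n^{0.1}$.

The eigenvectors are Haar distributed and independent of the eigenvalues. So we may assume that, for each $j$, the top $j$ eigenvectors span the same space as the first $j$ columns of a standard Gaussian matrix $X$.

The singular values of an $a\times b$ standard Gaussian matrix with $a\ge b$ lie in $\sqrt a\pm(\sqrt b+s)$, except with probability $2e^{-s^2/2}$.

**Fact 2.5 (Hermite bounds).** A Hilbert-space-valued polynomial $f$ of degree $j$ satisfies $\|f\|_{L^q}\le(q-1)^{j/2}\|f\|_{L^2}$ for $q\ge2$. Dually, every $f$ satisfies $\|f^{=j}\|_{L^2}\le(p-1)^{-j/2}\|f\|_{L^p}$ for $1<p\le2$. Cramér's inequality gives $h_i(y)^2\le1.2\,e^{y^2/2}$.

**Fact 2.6 (Trace inequalities).** Let $A,B\succeq0$ and $p\ge1$.

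- (a) $\operatorname{tr}A^p+\operatorname{tr}B^p\le\operatorname{tr}(A+B)^p$ [McC67].
- (b) $\|A^{1/2}-B^{1/2}\|_{2p}^{2p}\le\|A^{p/2}-B^{p/2}\|_2^2$ (Birman–Koplienko–Solomyak; see [And88]).
- (c) If $\sum_if_i(a)g_i(b)\ge0$ for all $a,b\ge0$, then $\sum_i\operatorname{tr}f_i(A)g_i(B)\ge0$ (Klein).

**Fact 2.7 (Matrix chaos).** Let $M=\sum A_{i_1\dots i_k}\,{:}g_{i_1}\cdots g_{i_k}{:}$, where $k\le4$, $g$ is a standard Gaussian vector, and the coefficients are matrices. A *flattening* is a matrix obtained from the coefficient tensor by appending each $i_l$ to either the row index or the column index. For $q\ge2$,
$$\mathbb E\|M\|_q^q\le(Cq^2)^q\sum_{\text{flattenings }A'}\|A'\|_q^q .$$
This is Gaussian decoupling [dlPG99, Chapter 4] followed by the iterated noncommutative Khintchine inequality [HP93, BLNvH25].

## 3 Smoothing Positive Semidefinite Functions

Fix $p=1+1/\Lambda$, $q=2p$ and $\lambda=2^{50}$. For functions of a matrix $Y$, write $f\simeq g$ if $f$ and $g$ agree after averaging over the maps $Y\mapsto YO$ with $O$ orthogonal. The goal of this section is the following.

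**Proposition 3.1.** *Let $\sqrt n\le d\le n$, let $K$ be even with $\Lambda\le K\le d/\Lambda$, and let $R\le n^{K/2}$. Let $Z(X)\succeq0$ be an $R\times R$ function of an $n\times d$ Gaussian matrix, with $\|Z\|_{L^p}\le1$.*

*Then there is $\Xi\subseteq[d]$ of size $\Omega(d/\Lambda^2)$ with the following property. Let $Y=[Y_0,X_\Xi]$, where $Y_0$ consists of $k_0=3\lambda^4K$ fresh Gaussian columns. Then*
$$\mathbb E[Z\mid Y]\simeq\sum_{T\subseteq\Xi,\ |T|\le K}S_T(Y)+\mathcal E(Y),$$
*where $\|\mathcal E\|_{L^p}\le e^{-K}$ and $\sum_T\|S_T\|_{L^p}\le C^K$. Each $S_T$ is positive semidefinite, and is a polynomial of degree at most $2K$ in the columns outside $T$.*

### 3.1 Invariant Polynomials

Let $\mathcal P_k$ be the space of $O(k)$-invariant polynomial maps $\mathbb R^{n\times k}\to\mathbb R^R$ of degree at most $K$, with the Gaussian inner product. By the first fundamental theorem of invariant theory, these are the polynomials of degree at most $K/2$ in $YY^\top$. Hence $\dim\mathcal P_k\le\dim\mathcal P_{k+1}\le n^{2K}$.

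Append a column $y$ to $Y$. Both $\mathcal P_k$ and $\mathcal P_{k+1}$ are subspaces of $\mathcal H=L^2(y)\otimes\mathcal P_k$. Let $N_Y$ and $N_y$ be the operators measuring Hermite degree in $Y$ and in $y$, and let $P_i$ project onto $N_y=i$.

Let $\Pi$ be averaging over $O(k+1)$. It preserves total degree. Write $\Pi=\Pi_\le+\Pi_>$ according to whether the total degree is at most $K$.

**Lemma 3.2.** *If $k\ge2\lambda^4K$, then on $\mathcal H$,*

- *(a) $\|\Pi_\le\lambda^{N_y}(1-P_0)\|^2\le2\lambda^4K/k$;*
- *(b) $\|\Pi_>\lambda^{-N_Y}\|^2\le2\lambda^{-2K}$;*
- *(c) $\|(1-\Pi)P_0\|^2\le2K/k$.*

*Proof.* Let $f$ be $O(k+1)$-invariant of Hermite degree $j$, and put $f_i=P_if$. Only even $i$ and $j$ occur. We claim that
$$\|f_{i+2}\|^2\le\frac bk\|f_i\|^2\qquad\text{when }b:=j-i\le k.\tag{1}$$

Give the column $y$ the index $0$. Let $E_{cc'}=\sum_u\partial_{uc}^*\partial_{uc'}$, where $*$ is the Gaussian adjoint, so that $E_{cc}$ measures degree in column $c$. The operator $E_{c0}-E_{0c}$ generates a rotation, and therefore $E_{c0}f_{i+2}=E_{0c}f_i$. Since $[E_{0c},E_{c0}]=E_{00}-E_{cc}$,
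$$\big(k(i+2)-b\big)\|f_{i+2}\|^2\le\sum_{c=1}^k\|E_{c0}f_{i+2}\|^2=\sum_{c=1}^k\|E_{0c}f_i\|^2\le(i+1)\,b\,\|f_i\|^2 .$$
The last step uses $\|\sum_u\partial_{u0}^*\psi_u\|^2\le(i+1)\sum_u\|\psi_u\|^2$ for $\psi_u$ of degree $i$ in $y$. This proves (1).

We bound the adjoints one total degree at a time. For $j\le K$, (1) gives $\|f_{2i}\|^2\le(K/k)^i\|f\|^2$. Summing against $\lambda^{4i}$ over $i\ge1$ gives (a). For $j>K$, the part of $f$ with $N_Y=K-2i$ has squared norm at most $(K/k)^i\|f\|^2$. Summing against $\lambda^{-2K+4i}$ gives (b).

The first bound also shows that the squared singular values of $P_0:\mathcal P_{k+1}\to\mathcal P_k$ are at least $1-2K/k$. This map is injective, hence bijective by the dimension inequality. Its adjoint $\Pi:\mathcal P_k\to\mathcal P_{k+1}$ has the same singular values, which gives (c). ∎

### 3.2 Absorbing One Column

For an operator $G=FF^\top\succeq0$ on $\mathcal P_k$, define $[G](Y)=\sum_ff(Y)f(Y)^\top$, where $f$ runs over the columns of $\lambda^{-N_Y}F$. This is linear in $G$, positive semidefinite, and of degree at most $2K$. By Fact 2.5, $\|[G]\|_{L^p}\le3^K\operatorname{tr}G$.

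**Lemma 3.3.** *Let $2\lambda^4K\le k\le2n$. Let $G_y\succeq0$ be operators on $\mathcal P_k$ depending on a Gaussian column $y$, and put*
$$\mathcal D=\mathbb E\operatorname{tr}G_y^p-\operatorname{tr}(\mathbb EG_y)^p .$$
*There are $G'\succeq0$ on $\mathcal P_{k+1}$ and $G''_y\succeq0$ on $\mathcal P_k$ such that, as functions of $(Y,y)$,*
$$[G_y]\simeq[G']+[G''_y]+\mathcal E,\qquad\|\mathcal E\|_{L^p}\le3(\sqrt3/\lambda)^K\,\mathbb E\operatorname{tr}G_y .\tag{2}$$
*Moreover, for some $\kappa=O(\Lambda^2)$ depending only on $n$,*
$$\operatorname{tr}(G')^p+\lambda\,\mathbb E\operatorname{tr}(G''_y)^p\le e^{2K/(k\Lambda)}\,\mathbb E\operatorname{tr}G_y^p+\kappa\mathcal D.\tag{3}$$

*Proof.* **1. Two norms.** An operator $B:\mathcal P_k\to\mathcal H$ is the same thing as a matrix function $B_y$. Put $|\!|\!|B|\!|\!|=(\mathbb E\|B_y\|_q^q)^{1/q}$. Jensen's inequality gives $\|B\|_q\le|\!|\!|B|\!|\!|$.

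For a converse, suppose $B=P_iB$. Let $M=B^\top B$ and $w(y)=\sum_{|\alpha|=i}h_\alpha(y)^2$, so that $B_y^\top B_y\preceq w(y)M$ and $\mathbb Ew\le n^i$. Operator monotonicity of $a\mapsto a^{p-1}$, Cauchy–Schwarz and Fact 2.5 give
$$|\!|\!|B|\!|\!|^q\le\mathbb E\big[w^{p-1}\|B_yM^{(p-1)/2}\|_2^2\big]\le(3e)^i\operatorname{tr}M^p .$$
Thus $|\!|\!|B|\!|\!|\le3^i\|B\|_q$. Summing over $i$, every $B$ satisfies
$$|\!|\!|\lambda^{-N_y}B|\!|\!|\le\|P_0B\|_q+(6/\lambda)\|B\|_q.\tag{4}$$

**2. The construction.** Let $F_y=G_y^{1/2}$, and set
$$H=\Pi_\le\lambda^{N_y}F,\qquad J=F-\lambda^{-N_y}H,\qquad G'=HH^\top,\qquad G''_y=J_yJ_y^\top .$$
View $\mathsf F=\lambda^{-N_Y}F$ and $\mathsf H=\Pi_\le\mathsf F$ as matrix functions of $(Y,y)$. Then
$$[G_y]=\mathsf F\mathsf F^\top,\qquad[G']=\mathsf H\mathsf H^\top,\qquad[G''_y]=(\mathsf F-\mathsf H)(\mathsf F-\mathsf H)^\top .$$
Since $\mathsf H$ is invariant, the cross term $\mathsf H(\mathsf F-\mathsf H)^\top$ averages to $\mathsf H(\Pi_>\mathsf F)^\top$. Using Frobenius norms, bound the first factor in $L^4$ by Fact 2.5 and the second in $L^2$ by Lemma 3.2(b). As $p\le4/3$, this proves (2).

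**3. Fluctuations.** Let $\bar F=\mathbb EF_y$, $\Delta=F-\bar F$ and $\eta=|\!|\!|\Delta|\!|\!|$. Weighted AM–GM gives, for $a,b\ge0$,
$$a^p-b^p-pb^{p-1}(a-b)\ge(p-1)(a^{p/2}-b^{p/2})^2 .$$
Apply Fact 2.6(c) to $G_y$ and $\mathbb EG_y$, average over $y$, and use Fact 2.6(b). This yields $|\!|\!|F-(\mathbb EG_y)^{1/2}|\!|\!|^q\le\Lambda\mathcal D$. Centering at most doubles a norm, so $\eta^q\le8\Lambda\mathcal D$.

**4. Proof of (3).** Let $B=(1-\Pi)\bar F$, $a_1=\|\Pi\bar F\|_q$ and $a_2=\|B\|_q$. By Fact 2.6(a),
$$a_1^q+a_2^q\le\|\bar F\|_q^q\le\mathbb E\operatorname{tr}G_y^p .$$

We have $H=\Pi\bar F+H_1$ with $H_1=\Pi_\le\lambda^{N_y}\Delta$. Lemma 3.2(a) gives $\|H_1\|_q\le\theta\eta$, where $\theta^2=2\lambda^4K/k\le1$. Put $\tau=K/(k\Lambda)\ge1/(2n)$, so that $\tau^{2-q}=O(1)$. By convexity,
$$\|H\|_q^q\le(1+\tau)^{q-1}a_1^q+(1+1/\tau)^{q-1}\theta^q\eta^q\le e^{2\tau}a_1^q+O(\Lambda)\eta^q .$$

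Next, $J=\Delta+\lambda^{-N_y}B-\lambda^{-N_y}H_1$. Since $B=(1-\Pi)B$, Lemma 3.2(c) gives $\|P_0B\|_q\le a_2/\lambda$. So (4) gives $|\!|\!|J|\!|\!|\le3\eta+7a_2/\lambda$, and therefore
$$\lambda|\!|\!|J|\!|\!|^q\le a_2^q+O(\eta^q).$$
Adding the last two displays and using Step 3 proves (3). ∎

### 3.3 Proof of Proposition 3.1

Process the columns of $X$ in order. Independently, *keep* each with probability $\rho=1/(1+\kappa)$ and *discard* it otherwise. At each time, $Y$ consists of $Y_0$ and the columns kept so far.

For each set $T$ of at most $K$ kept columns, we maintain an operator $G_T\succeq0$ on the invariant polynomials in the columns of $Y$ outside $T$. It may depend arbitrarily on the columns in $T$ and on the unprocessed columns. We maintain
$$\mathbb E[Z\mid Y,\ \text{unprocessed columns}]\simeq\sum_T[G_T]+\mathcal E .$$
Initially $G_\emptyset=Z$, acting on the constant polynomials.

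When a column is discarded, average every term over it. When column $i$ is kept, apply Lemma 3.3 to each $G_T$, with all other variables fixed. The outputs $G'$ and $G''$ become the new $G_T$ and $G_{T\cup\{i\}}$. Then move the terms with $|T|=K+1$ into $\mathcal E$. The relation is preserved, because all rotations used so far belong to the orthogonal group of the enlarged $Y$.

Consider the potential
$$\Psi=\sum_T\lambda^{|T|}\,\mathbb E\operatorname{tr}G_T^p ,$$
which starts at most $1$. Discarding a column lowers $\Psi$ by the corresponding weighted sum $\overline{\mathcal D}$ of the quantities $\mathcal D$. By (3), keeping it gives at most $e^{2\tau_j}\Psi+\kappa\overline{\mathcal D}$. Here $j$ columns were kept earlier, and $\tau_j=K/(\Lambda(k_0-K+j))$.

Since $\rho\kappa=1-\rho$, the potential divided by the accumulated factors $e^{2\tau_j}$ is a nonnegative supermartingale. Also $\sum_j\tau_j\le K$. By the maximal inequality and a Chernoff bound, some outcome keeps at least $\rho d/2$ columns and has $\Psi\le4e^{2K}$ throughout. Let $\Xi$ be its set of kept columns.

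There are at most $n^{2K}$ sets $T$, and each $G_T$ has dimension at most $n^{2K}$. Since $(n^{2K})^{1-1/p}\le e^{2K}$, two applications of Hölder's inequality give, at all times,
$$\sum_T\|\operatorname{tr}G_T\|_{L^p}\le e^{4K}\Psi^{1/p}\le4e^{6K}.$$
For the terms with $|T|=K+1$, this bound improves by a factor $\lambda^{-K/2}$. The total error is therefore at most
$$4de^{6K}\Big(3(\sqrt3/\lambda)^K+(3/\sqrt\lambda)^K\Big)\le e^{-K}.$$
Take $S_T=[G_T]$ at the end. ∎

## 4 The Lower Bound via Pseudo-calibration

This section proves Theorem 2.2. Let $K$ be the largest even integer at most $d^2/(n\Lambda^{12})$. Let $\ell$ be the largest even integer at most $K/\Lambda^2$, so $\ell\ge D\Lambda^2/4$. Define
$$g(x)=\|x-XX^\top x/n\|^2\succeq\|P^\perp x\|^2 .$$

**Lemma 4.1.** *Let $\tau=Cd$ with $C$ large. With high probability, some degree-$4\ell$ pseudo-expectation has $\widetilde Eg^\ell\le\tau^\ell$.*

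*Proof.* Let $\mathcal B$ be the event that none exists. By SDP duality on the hypercube, there is a measurable $Z(X)\succeq0$, indexed by sets of size at most $2\ell$, with
$$g(x)^\ell-\tau^\ell1_{\mathcal B}=\sum_{A,B}Z_{AB}(X)\,x^Ax^B\qquad(x\in\{\pm1\}^n).\tag{5}$$
Off $\mathcal B$ this holds because $g^\ell$ is a square. The dimension of $Z$ is $R\le n^{2\ell}$. Averaging (5) over $x$ shows that $\|Z\|_{L^p}\le n^{O(\ell)}$.

Apply Proposition 3.1 to $Z/\|Z\|_{L^p}$. Let $k$ be the number of columns of $Y$. Then $cd/\Lambda^2\le k\le2d$, so
$$\sqrt{nK}/k=O(\Lambda^{-4}).\tag{6}$$

**1. The functional.** In the planted model, draw $x\in\{\pm1\}^n$ and $v\in S^{k-1}$ uniformly, and condition $Y$ on $Yv=x$. The columns of $X$ outside $\Xi$ remain independent. Define
$$\mathcal L[f]=\mathbb E\Big[f(x,X)\sum_{|\alpha|\le4K}h_\alpha(x)h_\alpha(Yv)\Big],$$
where now $x,v,X,Y_0$ are independent. If $f$ has degree at most $4K$ in $X$, this is its planted expectation. Let
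$$L_A(Y)=\mathbb E_{x,v}\Big[x^A\sum_{|\alpha|\le4K}h_\alpha(x)h_\alpha(Yv)\Big],$$
which is rotation invariant.

Put $c_j^2=\max_A\sum_{|\alpha|=j}(\mathbb E_x\,x^Ah_\alpha(x))^2$. We have $h_2(1)=0$ and $h_i(1)^2\le2$. For $0<z\le1/4$, the generating function factors over coordinates, giving
$$\sum_\alpha(\mathbb E_x\,x^Ah_\alpha(x))^2z^{|\alpha|}\le(1+3z^4)^n .$$
Taking $z^4=\min(j,K)/n$ yields
$$c_j\le\big(Cn/\min(j,K)\big)^{j/8}\qquad(j\ge1).\tag{7}$$

Now $\|L_A^{=j}\|_{L^2}^2\le c_j^2\,\mathbb E\langle v,v'\rangle^j\le c_j^2(j/k)^{j/2}$, where $v'$ is an independent copy of $v$. Let $p'=\Lambda+1$ be the conjugate exponent of $p$. By (6), (7) and Fact 2.5,
$$\|L_A-1_{A=\emptyset}\|_{L^{p'}}\le\sum_{j\ge1}\big(C\Lambda^2\sqrt{nK}/k\big)^{j/4}=o(1).\tag{8}$$

**2. Positivity.** Fix $S=S_T$, and let $\phi_v(x)=\mathbb E[S\mid Yv=x]$, which is positive semidefinite almost everywhere. The contribution of $S$ to $\mathcal L$ of the right side of (5) is
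$$\sum_{A,B}\mathbb E[L_{A\triangle B}S_{AB}]=\mathbb E_{x,v}\sum_{A,B}x^Ax^B\sum_{j\le4K}\phi_v^{=j}(x)_{AB}.\tag{9}$$

Let $\beta=\|v_T\|^2$ and $\beta_0=30K\Lambda/k$. The bound $\mathbb E\beta^i\le((K+2i)/k)^i$ with $i=K\Lambda$ gives $\Pr[\beta>\beta_0]\le n^{-2K}$. Entrywise, Fact 2.5 gives $\|\phi_v^{=j}\|_{L^2}\le\Lambda^{j/2}\|S\|_{L^p}$. So by (7), the event $\beta>\beta_0$ contributes at most $R^2n^{-K}\|S\|_{L^p}$ to (9) in absolute value.

Suppose $\beta\le\beta_0$. If $\psi$ has Hermite degree exactly $j$, then a fraction $\binom ji\beta^{j-i}(1-\beta)^i$ of the squared norm of $\psi(Yv)$ has degree $i$ outside $T$. Since $S$ has degree at most $2K$ there, we get, entrywise for $j>4K$,
$$\|\phi_v^{=j}\|_{L^2}\le(2\Lambda)^{j/2}\beta_0^{j/4}\|S\|_{L^p}.$$
This decays geometrically. By Cramér's inequality, the Hermite series of $\phi_v$ converges locally uniformly. Its sum is thus positive semidefinite everywhere, including on the hypercube.

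So for these $v$, the expression in (9) would be nonnegative if we summed over all $j$. By (6) and (7), the omitted terms total at most
$$R^2\|S\|_{L^p}\sum_{j>4K}\big(C\Lambda^3\sqrt{nK}/k\big)^{j/4}\le R^2(C/\Lambda)^K\|S\|_{L^p}.$$

Since each $L_A$ is invariant, we may substitute the decomposition of Proposition 3.1 into (5). Sum over $T$, and bound the contribution of $\mathcal E$ by (8) and Hölder's inequality. We obtain
$$\mathcal L[g^\ell]-\tau^\ell\mathcal L[1_{\mathcal B}]\ge-n^{O(\ell)}e^{-K}\ge-1.\tag{10}$$

**3. The planted value.** In the planted model, $Y^\top x/n=v+\xi/\sqrt n$ with $\xi\sim N(0,I-vv^\top)$. Let $X'$ consist of the columns outside $\Xi$, and put $\xi'=X'^\top x/\sqrt n$. Let the subscript $0$ select the coordinates belonging to $Y_0$. Then
$$x-XX^\top x/n=Y_0v_0+(Y_0\xi_0-Y\xi-X'\xi')/\sqrt n .$$
In $L^{4\ell}$, the operator norms of these matrices are $O(\sqrt n)$, the norms of $\xi,\xi'$ are $O(\sqrt d)$, and $\|v_0\|=O(\sqrt{K/k})$. Also $nK/k\le d$. Since $g^\ell$ has degree $4\ell\le4K$ in $X$, we get $\mathcal L[g^\ell]\le(\tau/2)^\ell$.

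Hence (10) gives $\mathcal L[1_{\mathcal B}]\le o(1)$. By (8), $\mathcal L[1_{\mathcal B}]=\Pr[\mathcal B]+o(1)$. ∎

*Proof of Theorem 2.2.* We turn the moment bound into a constraint. As in [DKPP24, Appendix D], random sign changes supply strict positivity.

Let $x^{\oplus S}$ be $x$ with the coordinates in $S$ flipped, where $S$ is uniform among sets of size at most $D$. With $\widetilde E$ from Lemma 4.1, put $\widetilde E'f=\mathbb E_S\widetilde Ef(x^{\oplus S})$.

Let $f$ have degree at most $D$ and a unit coefficient vector, and put $\sigma(x)=\mathbb E_Sf(x^{\oplus S})^2$. This is a quadratic form in the variables $\hat f_Ax^A$, whose squares sum to $1$. By Möbius inversion, the matrix $((-1)^{|A\cap S|})_{|A|,|S|\le D}$ has an inverse of norm $n^{O(D)}$. Hence
$$n^{-O(D)}\preceq\sigma\preceq n^{O(D)}.$$

With high probability $\|I-XX^\top/n\|\le1$. Since $1+a^\ell-a$ is a nonnegative univariate polynomial, it is a sum of squares. Thus
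$$g(x^{\oplus S})\preceq8D+2g(x)\preceq8D+4\tau+4\tau\big(g(x)/2\tau\big)^\ell .$$
It follows that
$$\widetilde E'\big[(8D+5\tau-g)f^2\big]\ge\tau\big(n^{-O(D)}-2^{-\ell}n^{O(D)}\big)\ge0 .$$
Finally, $8D+5\tau=O(d)$ and $\|P^\perp x\|^2\preceq g$. ∎

## 5 The Upper Bound via a Layered Certificate

This section proves Theorem 2.3. Suppose $\widetilde E$ has degree $Crt$ and satisfies SK($\varepsilon$). We derive a contradiction on a high-probability event that does not depend on $\widetilde E$.

### 5.1 Decomposition into Spectral Scales

Let $d=d_0=\lceil\sqrt{nr/\chi}\rceil$ and $\sigma_0=1$. For $s\ge1$, let
$$d_s=2^s\chi^2d,\qquad\sigma_s=2^{-s/3}/\chi .$$
Let $L$ be least with $d_L\ge2n$. Note that $r\le d$, $d_1=o(n)$ and $L=O(\Lambda)$. Take $X$ as in Fact 2.4, with $d_L$ columns and rows $a_u$.

For $s\le L-3$, let $V_s$ be the span of the first $d_s\le n/2$ columns. Put $V_{L-2}=V_{L-1}=V_{L-3}$ and $V_L=\mathbb R^n$. Write $x=\sum_sx_s$, where $x_0\in V_0$ and $x_s\in V_s\cap V_{s-1}^\perp$.

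Let $v_s$ be the minimum-norm solution of $Xv_s=x_s$ supported on the first $d_s$ coordinates. Then $v=\sum_sv_s$ is linear in $x$, and $\langle a_u,v\rangle=x_u$. Let $\bar v$ and $b_u$ be the first $d$ coordinates of $v$ and $a_u$.

The axiom reads $x^\top(2+\varepsilon-W)x\le2\varepsilon n$. This matrix is positive semidefinite, since $\varepsilon\ge n^{-1/2}$. For $s\ge1$, the vector $x_s$ is orthogonal to at least $2^{s-3}d$ top eigenvectors. As $(d/n)^{2/3}\ge\varepsilon\chi^{8/3}$, rigidity gives
$$\|x_s\|^2\le Cn\,2^{-2s/3}\chi^{-8/3}.$$
The singular value bounds in Fact 2.4 then give
$$\|v_s\|^2\le2\sigma_s^2,\qquad0.9\le\|\bar v\|^2\le\|v\|^2\le2.\tag{11}$$
Each inequality is a nonnegative multiple of the axiom plus a sum of squares of degree two. By telescoping, products of these squared norms obey the product bounds under $\widetilde E$.

### 5.2 The Certificate

Choose $rt$ disjoint *cells*, each a set of $m=\lfloor n/(rt)\rfloor$ rows. Arrange them in $t$ layers of $r$ cells. For a cell $c$, define
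$$A_c=\frac1m\sum_{u\in c}\big(\langle a_u,v\rangle^2-1\big)\big(b_ub_u^\top-I\big)-2\bar v\bar v^\top .$$
A *wiring* is a perfect matching between each two consecutive layers. It splits the cells into $r$ paths. Let
$$\mathcal C=\mathop{\mathbb E}_{\text{wiring}}\ \prod_{\text{paths }(c_1,\dots,c_t)}\bar v^\top A_{c_1}\cdots A_{c_t}\bar v .$$
Modulo $x_u^2=1$, each $A_c$ equals $-2\bar v\bar v^\top$. So (11) gives
$$|\widetilde E\mathcal C|\ge2^{rt}\,0.9^{r(t+1)}\ge1.\tag{12}$$

For an upper bound, treat the vectors $v_s$ as formal variables. Wick's formula writes $A_c$ as a combination, with coefficients at most $2$, of $O(L^2)$ terms. Each is an average over $u\in c$ of one of the following:

- (I) ${:}\langle a_u,v_s\rangle\langle a_u,v_{s'}\rangle\,b_ub_u^\top{:}$, with $s\ge s'$;
- (II) ${:}\langle a_u,v_s\rangle\,b_u{:}\ \bar v^\top$ or its transpose, for which we set $s'=0$;
- (III) $(\|v\|^2-1)\,{:}b_ub_u^\top{:}$, for which we set $s=s'=0$.

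Call an occurrence of $\langle a_u,v_s\rangle$ a *leg of type $s$*. We will write each term of $\mathcal C$ as a bilinear form, by placing every vector on the row side ($+$) or the column side ($-$).

### 5.3 Balancing and Symmetrization

Each path carries an integer *balance* $w\in[-L,L]$, starting at $0$. Suppose it enters a cell with $w\ge0$. Place the leg of type $s$ on side $-$, and the leg of type $s'$, if present, on side $+$. In case (II), place $\bar v$ on the same side as the leg. The outgoing balance is
$$w'=\begin{cases}w-s&\text{if }s\le w,\\ -\max(s-s'-w,\,0)&\text{if }s>w.\end{cases}$$
If $w<0$, use the same rule with all signs reversed.

**Lemma 5.1.** *Let $U(a)=\min(a/6,a/3)$. For $w\ge0$ and $\zeta=\pm1$,*
$$U(\zeta w)+U(-\zeta s)+U(\zeta s')\le U(\zeta w'),\tag{13}$$
$$\frac{w+s+s'}6-\frac L2\le-\frac{|w'|}3.\tag{14}$$

*Proof.* The left side of (13) is $(w+s'-2s)/6$ for $\zeta=1$, and $(s-2w-2s')/6$ for $\zeta=-1$.

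If $s\le w$, these are at most $(w-s)/6$ and $-(w-s)/3$ respectively, and (14) follows from $s'\le s$ and $w\le L$.

If $s>w$ and $w'=0$, then $s\le s'+w$. Both quantities are nonpositive, and (14) follows from $w+s+s'\le3L$.

If $a=s-s'-w>0$, they are at most $-a/3$ and $a/6$ respectively. Also $(w+s+s')/6+a/3\le s/2\le L/2$. ∎

Let $\mathrm{Sym}_g$ be the average of the permutation operators on $(\mathbb R^{d'})^{\otimes g}$. It is a tensor with $g$ indices at each of two ends.

**Lemma 5.2.** *Let $g\le r\le d'$. Form a matrix from $\mathrm{Sym}_g$ by using $k$ indices of one end and $k'$ indices of the other as row indices, and the rest as column indices. Its norm is at most*
$$e^{r/\Lambda}\,(2d'\Lambda/r)^{(g-|k-k'|)/2}.$$

*Proof.* A permutation matches the two ends. Condition on its row–column pairs. There remain $a$ row–row pairs and $a'$ column–column pairs, with $a+a'\le g-|k-k'|$.

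The conditional average is a permutation matrix tensored with a rank-one matrix of norm $\|\mathrm{Sym}_a\|_2\|\mathrm{Sym}_{a'}\|_2$. Finally,
$$\|\mathrm{Sym}_a\|_2^2=\binom{d'+a-1}a\le\frac{(2d')^a}{a!}\le e^{r/\Lambda}(2d'\Lambda/r)^a.\qquad∎$$

### 5.4 Bounding the Certificate

A *labelling* $\omega$ assigns each cell one of its terms and an incoming balance, which is $0$ in the first layer. There are $\Lambda^{O(rt)}$ labellings. A wiring is *compatible* with $\omega$ if each edge joins an outgoing balance to an equal incoming balance. Every wiring and choice of terms has exactly one compatible labelling. Hence
$$\mathcal C=\sum_\omega\kappa_\omega\langle\psi_\omega^+,M_\omega\psi_\omega^-\rangle,\qquad|\kappa_\omega|\le2^{rt}.$$

Here $\psi_\omega^\pm$ is the tensor product of the vectors $v_s/\sigma_s$ and $\bar v$ placed on side $\pm$. The vectors at the ends of the paths and the scalars $\|v\|^2-1$ go on side $+$. The matrix $M_\omega$ depends only on $X$. It contains the factors $\sigma_s$, and is averaged over compatible wirings.

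This average puts a symmetrizer on each group of edges with the same layer and balance. We also insert a symmetrizer on each group of legs with the same layer, side and type, and on each of the two groups of path ends. This does not change the bilinear form, since the vectors in such a group are equal.

By (11) and Cauchy–Schwarz,
$$|\widetilde E\mathcal C|\le2^{O(rt)}\sum_\omega\|M_\omega\|.\tag{15}$$

The cells are independent, and $M_\omega$ is a Wick chaos of order two or four in each. Apply Fact 2.7 with exponent $\Lambda$ to one cell at a time. All dimensions are $n^{O(rt)}$, so
$$\mathbb E\|M_\omega\|\le\Lambda^{O(rt)}\max\|M'\|.\tag{16}$$
The maximum is over flattenings $M'$, which now assign a side to every Gaussian factor.

Put $\delta=2d\Lambda/r$. Since $2^L<4n/(\chi^2d)$, our parameters satisfy
$$2^L\le\delta,\qquad2^L\le m/\delta,\qquad\delta^2/m=O(\Lambda^3/\chi).\tag{17}$$

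**Lemma 5.3.** *Every flattening satisfies $\|M'\|\le n^{O(r)}e^{O(rt)}(\delta^2/m)^{rt/2}$.*

*Proof.* Each Gaussian factor is an entry of $X$, with a sample index and a coordinate index. The coefficient tensor is therefore a tensor product. It has one factor $\frac1m\sum_{u\in c}e_u^{\otimes j}$ for each cell, with $j\in\{2,4\}$, and one symmetrizer for each group. Norms multiply over these factors. There are $O(\Lambda)$ groups per layer, so the prefactors in Lemma 5.2 total $e^{O(rt)}$.

**Cells and legs.** A cell contributes $m^{-1/2}$ if all its Gaussian factors are on one side, and $m^{-1}$ otherwise. By Lemma 5.2, a leg of type $s$ contributes
$$\sigma_s\sqrt{\delta d_s/d}=\delta^{1/2}2^{s/6}$$
if its Gaussian factor is on the leg's own side. Otherwise it contributes $\sigma_s\le2^{-s/3}$.

Let $\zeta,\zeta'$ be the sides of the incoming and outgoing matrix indices of a cell. We claim that the cell and its legs together contribute at most
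$$(\delta/m)^{1/2}\,2^{U(\zeta'w')-U(\zeta w)}.\tag{18}$$
By symmetry, assume $w\ge0$.

Suppose first that the term is of kind (I) with all Gaussian factors on one side, or of kind (II) with both on side $-$. Then $\zeta=\zeta'$, and exactly one leg has its Gaussian factor on its own side. The contribution is at most $(\delta/m)^{1/2}2^{U(-\zeta s)+U(\zeta s')}$, and (13) gives (18).

In every other case, the contribution is at most the larger of $(\delta/m)2^{(s+s')/6}$ and $m^{-1/2}$. By (17), both are at most $(\delta/m)^{1/2}2^{(s+s')/6-L/2}$. Now (14) gives (18).

**Edges.** Consider a group of $g$ edges of balance $w$. Suppose $k$ of its indices in the earlier layer and $k'$ in the later layer are on side $+$. It contributes $\delta^{(g-|k-k'|)/2}$.

The sums of $U(\zeta w)$ over its two ends differ by
$$|k-k'|\,|w|/2\le|k-k'|\,L/2 .$$
Since $2^L\le\delta$, the factor $\delta^{-|k-k'|/2}$ pays for this difference.

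The exponents in (18) therefore telescope from the first layer to the last. What remains is $(\delta/m)^{1/2}$ per cell, $\delta^{1/2}$ per edge, and $n^{O(r)}$ from the path ends. ∎

Combining (16), (17) and Lemma 5.3, the right side of (15) has expectation at most
$$\big(n^{O(1/t)}\Lambda^{O(1)}\chi^{-1/2}\big)^{rt}.$$
This is $o(1)$ when the constant in Theorem 2.3 is large. By Markov's inequality, the right side of (15) is less than $1$ with high probability. This contradicts (12) and proves Theorem 2.3. ∎

## 6 Putting Things Together: Proof of Theorem 1.2

**Lower bound.** We may assume $\varepsilon^3n\ge\Lambda^{17}$. Take $d=\lfloor c\,\varepsilon^{3/2}n\rfloor$, and let the columns of $X$ span the top $d$ eigenvectors. By Fact 2.4,
$$x^\top Wx\succeq\mu_dn-5\|P^\perp x\|^2,\qquad\mu_d\ge2-C(d/n)^{2/3}.$$
For small $c$, the pseudo-expectation of Theorem 2.2 therefore satisfies SK($\varepsilon$). Its degree can be taken to be $\Omega(\varepsilon^3n/\Lambda^{16})$.

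**Upper bound.** A refutation for some $\varepsilon$ is also one for every smaller value. In Theorem 2.3, take
$$t=\Lambda,\qquad\chi=\lceil(e\Lambda)^C\rceil,\qquad r=\lceil\varepsilon^3n\chi^9\rceil .$$
This gives the claim if $r\le n/\chi^4$.

Otherwise the claimed degree exceeds $2n+2$, where SoS is exact on the hypercube. For fixed $x$ we have $x^\top Wx\sim N(0,2n)$. A union bound gives
$$\max_xx^\top Wx\le\big(2\sqrt{\ln2}+o(1)\big)n<1.75\,n$$
with high probability, so SK($\varepsilon$) is infeasible and is refuted.

**Constant degree.** Take $r=1$, $\chi=\lfloor n^{\gamma/3}\rfloor$, and $t$ a large constant multiple of $1/\gamma$ in Theorem 2.3. ∎
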